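# On the Approximability of Cost-Distance with Two True Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Cost-Distance problem, terminals must be joined to a root by a tree. We pay the cost of the tree plus the demand-weighted lengths of the paths to the root. Chuzhoy, Gupta, Naor and Sinha proved an $\Omega(\log\log n)$ hardness bound, using instances whose costs and lengths are arbitrary edge weights. We ask how much of this bound survives when the graph is complete and both functions satisfy the triangle inequality.

Nearly all of it does. Assuming the Exponential Time Hypothesis, the metric problem is $\Omega(\log\log n/\log\log\log n)$-hard to approximate, even when the costs are Euclidean distances in the plane or form an ultrametric. Unconditionally, its natural linear program has integrality gap $\Omega(\log\log n)$.

For ultrametric costs and metric lengths, we also give a polynomial-time $O(\log^\epsilon n)$-approximation for every fixed $\epsilon>0$. Under the same hypothesis, this case therefore has neither a constant-factor approximation nor a hardness factor that is a power of $\log n$.

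## 1 Introduction

Single-sink network design is well understood when the cost of an edge is proportional to its length. Chuzhoy, Gupta, Naor and Sinha [5] showed that constant-factor approximations are unlikely once this link is removed. Their proof, however, uses more than the absence of a link: the cheapest route between two points may be useless for heavy traffic. This cannot happen if every pair can be joined directly, by an edge that is both a cheapest and a shortest route. We study that setting.

**Cost-Distance:** We are given an $n$-vertex graph with edge costs $c$ and lengths $\ell$, a root $r$, and terminals $t$ with demands $d_t$. We seek a tree $\mathfrak T$ containing the root and the terminals that minimizes
$$\mathrm{val}(\mathfrak T)=c(\mathfrak T)+\sum_t d_t\,\ell_{\mathfrak T}(t,r).$$
Meyerson, Munagala and Plotkin [12] gave an $O(\log n)$-approximation. Chekuri, Khanna and Naor [4] obtained the same ratio from a linear program. The lower bound of [5] is $\Omega(\log\log n)$, unless $\mathsf{NP}\subseteq\mathsf{DTIME}(n^{O(\log\log\log n)})$.

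**Metric Cost-Distance:** Here the graph is complete, and $c$ and $\ell$ are metrics on its vertices. The case $c=\ell$ has constant-factor approximations, through light approximate shortest-path trees [11].

Imposing only one triangle inequality is no real restriction. One can split every edge into two equal halves, take the metric closure of one function, and make the other prohibitive on the new edges. To our knowledge, the only hardness known with both inequalities is the constant inherited from Steiner tree.

### 1.1 Our Results and Related Work

We write ETH for the Exponential Time Hypothesis. By [10], it implies that 3SAT with $\nu$ variables and $O(\nu)$ clauses cannot be decided in time $2^{o(\nu)}$. A metric is an *ultrametric* if $c(u,w)\le\max\{c(u,v),c(v,w)\}$ for all $u,v,w$.

**Theorem 1.1** *Assume ETH. For some constant $c_0>0$, Metric Cost-Distance has*

*(a) no polynomial-time approximation with ratio $c_0\log\log n/\log\log\log n$;*

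*(b) for each fixed $\gamma\in(0,1/4]$, no approximation with ratio $c_0/\gamma$ and running time $n^{(\log n)^\gamma}$.*

*Both statements hold with equal demands and ultrametric costs. They also hold with equal demands and costs that are Euclidean distances in the plane.*

**Theorem 1.2** *Assume ETH. Let the costs be Euclidean distances in the plane, and the lengths be Euclidean distances in a space of unrestricted dimension. Then the problem is $\Omega(\sqrt{\log\log n}/\log\log\log n)$-hard to approximate in polynomial time.*

**Theorem 1.3** *On an infinite family of metric instances with ultrametric costs, the natural linear program for Cost-Distance has integrality gap $\Omega(\log\log n)$.*

**Theorem 1.4** *For every fixed $\epsilon>0$, Metric Cost-Distance with ultrametric costs has a polynomial-time $O(\log^\epsilon n)$-approximation.*

The authors of [5] speak of an intermediate class of problems, lying between constant approximability and polylogarithmic hardness. Under ETH, Theorems 1.1 and 1.4 give a member of this class in a strong sense: no constant ratio is attainable, but every positive power of $\log n$ is.

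Our hardness concerns a much smaller class of instances than that of [5]. In exchange, it uses a stronger assumption and loses a factor of $\log\log\log n$. Recent work of Gholami and Hajiaghayi [8] treats approximation and integrality gaps for non-uniform buy-at-bulk with unrestricted weights.

**Techniques:** As in [5], one set system is repeated at many scales. The source of the gap is different. We view a random terminal as a sequence of elements revealed one at a time. A tree prepares for an element by carrying several parallel routes, one for each set of a cover. If none of these sets contains the element, the terminal pays for a long detour. An entropy argument shows that the numbers of routes needed at nested scales multiply.

This view comes from layered graph traversal [14]. The nested geometry is modeled on the diamond constructions used for online lower bounds [9, 2]. Grouping variables into blocks follows [15], and our algorithm is a relative of recursive greedy [3].

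**Paper Outline:** Section 2 builds the set system. Section 3 proves Theorem 1.1 for ultrametric costs. Section 4 treats the Euclidean versions and the integrality gap, and Section 5 gives the algorithm.

## 2 Set System Construction

In a 3SAT(5) formula, each clause has three distinct variables and each variable occurs in five clauses. We use Dinur's quasi-linear PCP [6], followed by the linear-size gap-preserving reductions of [13, 7].

**Theorem 2.1** *There are constants $\epsilon_0,C>0$ and a polynomial-time reduction with the following properties. It maps a 3CNF formula with $\nu$ variables and $O(\nu)$ clauses to a 3SAT(5) formula $\varphi$ with $N$ variables, where $\nu\le N\le\nu(\log\nu)^C$. If the input is satisfiable, so is $\varphi$ (a yes-instance). Otherwise every assignment violates at least an $\epsilon_0$ fraction of the clauses of $\varphi$ (a no-instance).*

### 2.1 The Set System

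A set system $(U,\mathcal S)$ is an indexed family of sets whose union is $U$. For real $m>1$ and $0<\delta\le1/2$, call it *$(m,\delta)$-deficient* if:

- every set has at most $|U|/m$ elements; and
- any family of at most $(1+\delta)m$ sets misses at least $\delta|U|$ elements.

Fix an integer $2\le m\le N/3$. Add disjoint satisfiable formulas with three variables and five clauses until $3m$ divides $N$. This at most doubles $N$ and at most halves $\epsilon_0$; we keep the same symbols. Divide the variables equally among $m$ blocks, and do the same with the clauses.

For each incidence of a clause $F$ and a variable $x$, the universe has two elements $(F,x,0)$ and $(F,x,1)$. It also has $10N/m$ private elements for each block. Thus $|U|=20N$.

A set is specified by a block, a value $\beta_x$ for each of its variables, and a satisfying assignment $\sigma_F$ for each of its clauses. These choices need not be consistent. The set contains:

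- the private elements of the block;
- all elements $(F,x,1-\beta_x)$ with $x$ in the block;
- all elements $(F,x,\sigma_F(x))$ with $F$ in the block.

**Set sizes:** Each set has at most $20N/m=|U|/m$ elements, and $|\mathcal S|\le m2^{6N/m}$.

**Yes-Instances:** A satisfying assignment selects one set per block. These $m$ sets partition $U$.

**No-Instances:** The system is $(m,\delta)$-deficient for $\delta=\epsilon_0/42$. To see this, suppose that at most $(1+\delta)m$ sets miss fewer than $\delta|U|$ elements. By the private elements, fewer than $2\delta m$ blocks have no chosen set. Hence fewer than $3\delta m$ blocks have several. Fewer than $50\delta N$ incidences involve a block of either kind.

Read an assignment from the other blocks and extend it arbitrarily. It violates at least $5\epsilon_0N/3$ clauses. A violated clause $F$ with no exceptional incidence has $\sigma_F(x)\ne\beta_x$ for some $x$, and then $(F,x,\beta_x)$ is missed. So at least $5\epsilon_0N/3-50\delta N=\delta|U|$ elements are missed, a contradiction.

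### 2.2 An Entropy Bound

We measure entropy $H$ and mutual information $I$ in nats. Naming a set that contains a random element takes at least $\ln m$ nats. In a deficient system it takes strictly more, and the next lemma says so in the presence of side information.

**Lemma 2.1** *Let $(U,\mathcal S)$ be $(m,\delta)$-deficient. Put $\kappa=\delta^4/96$ and $K=\ln m+1/\kappa$. Let $e$ be uniform in $U$. Let $A\in\mathcal S$ and $Y,Y'$ be finitely valued random variables, jointly distributed with $e$. Then*
$$H(A\mid Y)+I(Y;e)+I(Y';e)\ \ge\ \ln m+\kappa-K\big(\Pr[e\notin A]+\Pr[Y\ne Y']\big).$$

*Proof.* Write $\eta=\Pr[e\notin A]$, $\eta'=\Pr[Y\ne Y']$ and $I'=I(Y';e)$. Let $p(a\mid y)$ be the conditional law of $A$, and put
$$M(y,u)=m\max_{a\ni u}p(a\mid y),\qquad g(y,u)=|U|\Pr[e=u\mid Y=y].$$
Let $\mathbb E_0$ denote expectation over $Y$ and an independent uniform $u$. Then $\mathbb E_0g=1$, and the bound on set sizes gives $\mathbb E_0M\le1$.

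For each $y$, fewer than $(1+\delta)m$ sets have $p(a\mid y)>1/((1+\delta)m)$. So $M\le1/(1+\delta)$ on at least a $\delta$ fraction of the elements. Therefore $\mathbb E_0|M-1|\ge\delta^2/2$.

Let $R=M(Y,e)$ if $e\in A$, and let $R=1$ otherwise. Using $\ln x\le2(\sqrt x-1)$, we get
$$H(A\mid Y)+I(Y;e)=\mathbb E\ln\frac{g(Y,e)}{p(A\mid Y)}\ge(1-\eta)\ln m+2-2\,\mathbb E\sqrt{R/g}.$$
Since $\mathbb E[1/g]\le1$, Cauchy–Schwarz gives $\mathbb E\sqrt{R/g}\le\mathbb E_0\sqrt{Mg}+\sqrt\eta$. Setting $\sigma^2=\mathbb E_0(\sqrt M-\sqrt g)^2$, we obtain
$$H(A\mid Y)+I(Y;e)\ge(1-\eta)\ln m+\sigma^2-2\sqrt\eta.\tag{1}$$

Cauchy–Schwarz also gives $\mathbb E_0|M-g|\le2\sigma$. The quantity $\mathbb E_0|g-1|$ is the $L_1$ distance between the law of $(Y,e)$ and the product of its marginals. Replacing $Y$ by $Y'$ and applying Pinsker's inequality bounds it by $4\eta'+\sqrt{2I'}$. Hence
$$\delta^2/2\le2\sigma+\sqrt{2I'}+4\eta'\le\sqrt{6(\sigma^2+I')}+4\eta'.$$
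Squaring yields $\sigma^2+I'\ge2\kappa-3\eta'$. Combine this with (1) and with $2\sqrt\eta\le\kappa+\eta/\kappa$. $\square$

## 3 Hardness of Metric Cost-Distance

### 3.1 The Reduction

The construction takes a set system $(U,\mathcal S)$, the number $m$, and an integer $P\ge4$. Put $k=2^P$, and call $0,1,\dots,k$ *times*.

**Windows:** A *window* is an integer $i=(4s+3)\tau<k$, where $s\ge0$ is an integer and $\tau=\tau_i\ge1$ is a power of two, called its *radius*. Its *height* at time $j$ is
$$h_i(j)=\max\{0,\tau_i-|j-i|\}.$$
The window is *open* at $j$ if its height is positive. It is *pending* at $j$ if it is open and $j<i$. Let $p(j)$ count the windows pending at $j$, and put $w_j=m^{p(j)}$.

There are $k/(4\tau)$ windows of each radius $\tau=1,2,4,\dots,k/4$. They are open at disjoint times, and each is pending at $\tau-1$ times. So at most $P$ windows are open at once, none is open at time $0$ or $k$, and
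$$\Pi:=\sum_jp(j)\ge k(P-3)/4.$$
Also $p(j)\ge p(j-1)-1$.

**Lemma 3.1** *(a) Let $i$ be a window and let $i-2\tau_i<j\le i$. The windows $i'>i$ pending at $j$ are exactly those pending at $i$, and each has height more than $\tau_i$ at $j$.*

*(b) If windows $i<i'$ are both pending at $j$, then $h_{i'}(j)>2h_i(j)$.*

*Proof.* A window $i'>i$ pending at a time $j\le i$ is still pending at $i$. Conversely, let $i'$ be pending at $i$. Then $i$ lies strictly between two consecutive multiples of $\tau_{i'}$, so $\tau_{i'}\ge2\tau_i$. The number $i'-\tau_{i'}$ is thus a multiple of $4\tau_i$ smaller than $i$. It is therefore at most $i-3\tau_i$, which gives both claims. $\square$

**Vertices:** Let $L$ be the least integer with $(4/3)^L\ge4k|U|m^P$, and put $b=|U|4^L$. Let $\Gamma$ be the complete $b$-ary tree of depth $k$. Label the children of each node with elements of $U$, using each element equally often. For a node $B$ of depth at least $i$, let $e_i(B)$ be the label of its ancestor at depth $i$.

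A *vertex at* a node $B$ of depth $j$ is a pair $v=(B,a)$. Here $a$ assigns a set $a_i\in\mathcal S$ to every window $i$ open at $j$, subject to
$$e_i(B)\in a_i\quad\text{whenever }i\le j.$$
The root of $\Gamma$ has a single vertex, which is $r$. Each leaf has a single vertex, which is a terminal of demand $b^{-k}$.

**Lengths:** Give $v$ the vector $\phi(v)$ with entry $h_i(j)$ in coordinate $(i,a_i)$ for each open window $i$, and zeros elsewhere. For $v$ at $B$ and $v'$ at $B'$, define
$$\ell(v,v')=\mathrm{dist}_\Gamma(B,B')+\|\phi(v)-\phi(v')\|_\infty .$$
This is a metric.

**Costs:** Put $\rho_j=1/(b^jw_j)$. Then $\rho_j\le(m/b)\rho_{j-1}\le\rho_{j-1}/2$. For distinct vertices at $B$ and $B'$, the cost is $\rho_{j+1}$, where $j$ is the depth of the lowest common ancestor of $B$ and $B'$. This is an ultrametric.

Let $V(B)$ be the set of vertices at $B$ or at its descendants. The no-instance analysis uses just one property of the costs:

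(★) If $B$ has depth $j\ge1$, every edge with exactly one end in $V(B)$ costs at least $\rho_j/2$.

### 3.2 Yes-instance

**Theorem 3.1** *If $m$ sets partition $U$, there is a solution of value at most $3k$.*

*Proof.* Consider a terminal whose ancestors in $\Gamma$ are $B_0,\dots,B_k$. For each window $i$, let $A_i$ be the set of the partition that contains $e_i$. At $B_j$, route the terminal through the vertex that assigns $A_i$ to each open window $i$. Heights change by at most one per step, so each edge has length at most $2$. The route has length at most $2k$.

Given $B_j$, the edge into $B_j$ is determined by the sets $A_i$ of the windows pending at $j$. So all the routes together use at most $w_j$ edges into $B_j$. Their total cost is at most $\sum_{j=1}^kb^jw_j\rho_j=k$. Take a shortest-path tree in their union. $\square$

### 3.3 No-instance

**Theorem 3.2** *If $(U,\mathcal S)$ is $(m,\delta)$-deficient, every solution $\mathfrak T$ satisfies*
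$$\mathrm{val}(\mathfrak T)\ge\frac{\kappa\,k(P-3)}{16(K+1)},$$
*where $\kappa$ and $K$ are as in Lemma 2.1.*

Direct $\mathfrak T$ away from $r$. Let $\mu(B)$ be the number of its edges entering $V(B)$. Choose a terminal $t$ uniformly, with ancestors $B_0,\dots,B_k$ and labels $e_1,\dots,e_k$. Then $\mathrm{val}(\mathfrak T)=c(\mathfrak T)+\mathbb E\,\ell_{\mathfrak T}(t,r)$.

An edge enters at most one set $V(B)$ at each depth, and the $\rho_j$ decrease geometrically. So (★) gives
$$\sum_{j=1}^k\frac{\mathbb E\,\mu(B_j)}{w_j}=\sum_{j=1}^k\rho_j\sum_{B\text{ of depth }j}\mu(B)\le4c(\mathfrak T).\tag{2}$$

Let $v_j$ be the first vertex of $V(B_j)$ on the path from $r$ to $t$. It lies at some depth $j+s_j$, with $s_j\ge0$. For each window $i$ open at $j$, define a set $a_i(j)$ as follows.

- If $i$ is also open at time $j+s_j$, take the set that $v_j$ assigns to it.
- Otherwise take the first set containing $e_i$ if $i\le j$, and the first set of $\mathcal S$ if $i>j$.

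These choices depend only on $(B_j,v_j)$, and $e_i\in a_i(i)$ always holds. They define a vertex at $B_j$, whose vector we call $\phi_j$. Put $\Delta_j=\|\phi_j-\phi_{j+1}\|_\infty$.

**Lemma 3.2** $\ \mathbb E\sum_{j<k}\Delta_j\le\mathrm{val}(\mathfrak T)$.

*Proof.* Heights are 1-Lipschitz, so $\|\phi_j-\phi(v_j)\|_\infty\le s_j$. If $v_j\notin V(B_{j+1})$, the nodes of $v_j$ and $v_{j+1}$ are at distance $s_j+1+s_{j+1}$ in $\Gamma$. In this case $\Delta_j\le\ell(v_j,v_{j+1})$. The $v_j$ occur in order along the path, so these terms sum to at most $\ell_{\mathfrak T}(t,r)$.

The event $v_j\in V(B_{j+1})$ is impossible for $j=0$. For $j\ge1$, it requires that $V(B_{j+1})$ contain the head of an edge entering $V(B_j)$. This has probability at most $\mathbb E\mu(B_j)/b$. Since $\Delta_j\le k$, by (2) these events contribute at most $(km^P/b)\cdot4c(\mathfrak T)\le c(\mathfrak T)$. $\square$

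For times $i\ge j$, let $Y_{j,i}$ be the tuple of sets $a_{i'}(j)$ over the windows $i'>i$ that are pending at $j$. Call $(j,i)$ a *pair* if $i$ is a window pending at $j$. There are $\Pi$ pairs. For each of them, Lemma 3.1(a) shows that $Y_{j,i}$ and $Y_{j-\tau_i,i}$ are indexed by the same windows.

**Lemma 3.3** $\displaystyle\sum_{\text{pairs }(j,i)}\Big(\Pr[e_i\notin a_i(j)]+\Pr[Y_{j,i}\ne Y_{j-\tau_i,i}]\Big)\le4\,\mathrm{val}(\mathfrak T).$

*Proof.* Fix the terminal. Say that window $i$ *switches* at time $u$ if it is pending at $u$ and $a_i(u)\ne a_i(u+1)$. This forces $\Delta_u\ge h_i(u)$.

If $e_i\notin a_i(j)$, then $i$ switches at some $u\ge j$. A given switch accounts for at most $h_i(u)$ values of $j$. By Lemma 3.1(b), the heights of all windows switching at $u$ sum to at most $2\Delta_u$. So at most $2\sum_u\Delta_u$ pairs fail in the first way.

If $Y_{j,i}\ne Y_{j-\tau_i,i}$, a later window switches at some $u\in[j-\tau_i,j-1]$. By Lemma 3.1(a), $\Delta_u>\tau_i$. For given $u$ and radius $\tau$, there are at most $\tau$ choices of $j$, and $j$ determines $i$. Summing over the powers of two below $\Delta_u$, at most $2\sum_u\Delta_u$ pairs fail in the second way. Now apply Lemma 3.2. $\square$

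*Proof of Theorem 3.2.* For $1\le j<i\le k$, define
$$D(j,i)=H(Y_{j,i-1}\mid B_{i-1})-H(Y_{j,i}\mid B_i).$$
The node $B_i$ determines both $B_{i-1}$ and $e_i$. So the chain rule gives
$$D(j,i)\ge I(Y_{j,i};e_i\mid B_{i-1})\ge0.$$
If $(j,i)$ is a pair, then $Y_{j,i-1}=(a_i(j),Y_{j,i})$, and we get the stronger bound
$$D(j,i)\ge I(Y_{j,i};e_i\mid B_{i-1})+H(a_i(j)\mid Y_{j,i},B_{i-1}).$$

Given $B_j$, the vertex $v_j$ takes at most $\mu(B_j)$ values. The tuple $Y_{j,k}$ is empty. Telescoping and Jensen's inequality therefore give
$$\sum_{i>j}D(j,i)=H(Y_{j,j}\mid B_j)\le\ln\mathbb E\,\mu(B_j).\tag{3}$$

Fix a pair $(j,i)$ and condition on $B_{i-1}$, under which $e_i$ is uniform. Apply Lemma 2.1 with $A=a_i(j)$, $Y=Y_{j,i}$ and $Y'=Y_{j-\tau_i,i}$. Averaging over $B_{i-1}$, we obtain
$$D(j,i)+D(j-\tau_i,i)\ge\ln m+\kappa-K\big(\Pr[e_i\notin a_i(j)]+\Pr[Y_{j,i}\ne Y_{j-\tau_i,i}]\big).$$

As $(j,i)$ ranges over the pairs, no term $D(\cdot,\cdot)$ appears twice on the left, and $j-\tau_i\ge1$. Summing, and using (3) and Lemma 3.3,
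$$\sum_{j=1}^k\ln\mathbb E\,\mu(B_j)\ge\Pi\ln m+\kappa\Pi-4K\,\mathrm{val}(\mathfrak T).$$
Finally, $\Pi\ln m=\sum_j\ln w_j$. By $\ln x\le x$ and (2),
$$\kappa\Pi-4K\,\mathrm{val}(\mathfrak T)\le\sum_{j=1}^k\ln\frac{\mathbb E\,\mu(B_j)}{w_j}\le4\,\mathrm{val}(\mathfrak T).$$
The theorem follows from $\Pi\ge k(P-3)/4$. $\square$

### 3.4 Setting the Parameters

Use the set system of Section 2.1, with $P=\lfloor\frac12\log_2\nu\rfloor$ and $m\le\nu^{1/3}$. Theorems 3.1 and 3.2 give a gap of $\Omega(P/\log m)$.

Each node has at most $|\mathcal S|^P$ vertices, $k\le\sqrt\nu$, and $\log b=O(\log^2\nu)$. Hence
$$\log n=O(k\log b+P\log|\mathcal S|)=O\big(\nu(\log\nu)^{C+1}/m\big).$$
The instance can be written in time polynomial in $n$. Since $n\ge2^k$, we have $\log\log n=\Theta(P)$.

For Theorem 1.1(a), take $m=\lceil(\log\nu)^{C+2}\rceil$. Then $n=2^{o(\nu)}$, and the gap is $\Omega(\log\log n/\log\log\log n)$.

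For Theorem 1.1(b), take $m=\lceil\nu^\gamma(\log\nu)^{C+2}\rceil$. Then $n^{(\log n)^\gamma}=2^{o(\nu)}$. The gap is $\Omega(1/\gamma)$ for large $\nu$, with an absolute implied constant.

In either case, an algorithm whose ratio is below the gap would refute ETH.

## 4 Other Instances

### 4.1 Costs in the plane

We give each node $B$ of depth $j$ a square of side $\rho_j$, and place the vertices at $B$ at its lower left corner.

The children's squares are built as follows. Along the bottom of a square of depth $j-1$, place one *block* for each element of $U$. A block is a square of side $3^L\rho_j$, preceded by a gap of width $\rho_j$. The row fits because
$$2|U|3^L\rho_j\le(b/m)\rho_j\le\rho_{j-1}.$$
Subdivide each block $L$ times, each time keeping the four corner squares of one third the side. Assign the final $4^L$ squares to the children labeled by the block's element.

At the center of each square that was subdivided, put a *relay* copy of every vertex at the parent node. A relay counts as a vertex at that node, with the same vector $\phi$. Costs are now Euclidean distances.

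A child's square is at distance at least $\rho_j/2$ from its siblings' squares and from all vertices at its parent. By induction on depth, (★) holds. So Theorem 3.2 holds with the same proof.

In the yes-instance, all children in one block receive their edges from the same set of at most $w_j$ parent vertices. Connect each of these vertices to its relay at the center of the block. Continue down the subdivision through its other relays, and finally to the vertices at the children. Route lengths do not change. The cost per block is
$$O\Big(w_j\rho_j\Big(|U|3^L+\sum_{s=0}^L4^{L-s}3^s\Big)\Big)=O(w_j\rho_j4^L).$$
Each depth therefore costs $O(1)$, and the solution has value $O(k)$.

Relays multiply $n$ by at most $b$, so Section 3.4 applies unchanged. Distinct vertices at distance zero can be separated by a sufficiently small perturbation. This completes the proof of Theorem 1.1.

### 4.2 Euclidean lengths

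We use Bourgain's embedding of trees [1]. Let $f(B)$ have one coordinate for each node of $\Gamma$. Its entry is $\sqrt{s+1}$ at the ancestor $s\ge0$ levels above $B$, and zero at all other nodes.

Adjacent nodes are at squared distance at most $1+\sum_{s\le k}(\sqrt{s+1}-\sqrt s)^2=O(P)$. If $B$ lies $s$ levels below its lowest common ancestor with $B'$, then $\|f(B)-f(B')\|_2^2\ge s^2/2$. Also, $\phi(v)-\phi(v')$ has at most $2P$ nonzero entries.

Hence the Euclidean distance between the points $(f(B),\phi(v))$ lies between $\Omega(\ell)$ and $O(\sqrt P)\,\ell$. Use it as the length in the instances of Section 4.1, rounding coordinates to polynomially many bits. Yes-instances have value $O(k\sqrt P)$, and no-instances have value $\Omega(kP/\log m)$. This proves Theorem 1.2.

### 4.3 The integrality gap

The natural linear program chooses capacities $x_e$, and a unit flow $f^t\le x$ between each terminal $t$ and $r$. It minimizes $\sum_ec_ex_e+\sum_td_t\sum_e\ell_ef^t_e$.

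Let $|U|=3$, and let $\mathcal S$ consist of the three pairs. This system is $(3/2,1/4)$-deficient. Run the construction of Section 3.1 with $m=3/2$. By Theorem 3.2, every tree has value $\Omega(kP)$.

For a fractional solution, route each terminal as in Theorem 3.1. Choose each $A_i$ independently and uniformly from the two sets containing $e_i$.

An edge into $B_j$ is specified by the sets of the windows open at $j-1$ or $j$. If there are $s$ such windows, each terminal uses the edge with probability $0$ or $2^{-s}$. Give each edge that is used the capacity $2^{-s}$. A pending window offers three choices and any other window offers two. So the capacities into $B_j$ sum to at most $(3/2)^{p(j)}=w_j$.

The fractional value is thus at most $3k$. Since $\log n=O(P2^P)$, the gap is $\Omega(P)=\Omega(\log\log n)$. This proves Theorem 1.3.

## 5 An Algorithm for Ultrametric Costs

### 5.1 Plans

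Let $\Delta=\max_tc(t,r)$ and $J=\lceil\log_2n\rceil+1$. Note that $\Delta\le\mathrm{OPT}$.

For $0\le j<J$, the *level-$j$ clusters* are the classes of the relation $c(u,v)\le\Delta2^{-j}$ that contain a terminal. The level-$J$ clusters are the single terminals. The clusters form a tree, whose level-0 cluster contains $r$. A level-$j$ cluster $B$ has *price* $\omega_B=\Delta2^{1-j}$, which bounds the cost of any edge inside its parent.

A *plan at $B$* covers a subtree of clusters rooted at $B$. In each covered cluster $B'$ it makes one or more *picks*, which are vertices of $B'$ costing $\omega_{B'}$ each. A *chain* is a sequence of picks, one per cluster, along a downward path from $B$. Its length is the sum of the $\ell$-distances between consecutive picks.

The *depth of a pick* is the length of a shortest chain ending in it. The depth of a plan is the largest depth of a pick. A plan is *simple* if it has one pick in $B$. Linking each pick to its predecessor on a shortest chain splits any plan into simple plans, with no increase in depth or in total cost.

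An optimal tree yields a plan of cost $O(\mathrm{OPT})$. Pick $r$ in every cluster containing it. In each cluster below level 0, also pick the heads of the tree edges that enter it. An edge entering a cluster $B$ of level less than $J$ costs more than $\omega_B/2$, so it is charged at most four times its cost. The picks of $r$ and the picks at level $J$ cost $O(\Delta)$.

By the triangle inequality, each terminal $t$ has depth at most $L_t$ in this plan, where $L_t$ is the length of its path in the optimal tree.

### 5.2 Finding a dense plan

Give the clusters nonnegative prizes $\pi$. The *density* of a plan is the total prize of its covered clusters divided by its cost.

**Lemma 5.1** *Fix an integer $p\ge0$, and let $2\le q\le J$ be an integer. Given $B$, $W\subseteq V$ with $B\cap W\neq\emptyset$, $D>0$ and $\pi$, we can find in polynomial time a plan at $B$ with picks in $W$ such that:*

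*(i) each covered cluster $s$ levels below $B$ is reached by a chain of length at most $(2pq+2s/q^p)D$;*

*(ii) its density is at least $1/A_p$ times that of any plan at $B$ with picks in $W$ and depth at most $D$, where $A_p=8\,(O(\log q))^p$.*

*Proof.* We may compare with a simple plan. Try each choice for its first pick, and restrict $W$ to the $\ell$-ball of radius $D$ around that pick. Then $W$ has diameter at most $2D$.

Also try polynomially many scalings of $\pi$ by powers of two, so that in one trial the competing plan has density in $[4,8)$. We return the densest plan found over all trials.

For $p=0$, pick one arbitrary vertex of $W$ in each cluster that meets $W$. Dynamic programming finds the subtree maximizing prize minus cost. Its density exceeds $1$, and (i) is immediate.

Now let $p\ge1$. Put $\xi=1/(2q)$, $A=A_{p-1}$ and $A'=\lceil2A(1+\ln(1/\xi))\rceil$. The *value* of a plan is its prize minus its cost divided by $A'$. All plans below have picks in $W$.

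*One layer.* Given a cluster and prizes, call the procedure for $p-1$ repeatedly with depth bound $D/q$. After each call, set the covered prizes to zero. Keep the union of the best prefix of the resulting plans, which may be empty.

We claim that its value is at least $(1-\xi)\pi^*-c^*$, whenever some plan of depth at most $D/q$ has prize $\pi^*$ and cost $c^*$.

Let $u$ be $\pi^*$ minus the prize collected so far, and put $u_0=\xi\pi^*+c^*/2$. If $\pi^*\le u_0$, the empty prefix suffices. Otherwise, while $u>u_0$, a call that gains $g$ costs at most $Ac^*g/u$. Stop when $u$ first reaches a value $u_1\le u_0$.

The calls before the last cost at most $Ac^*\ln(1/\xi)$ in total. The last costs at most $Ac^*+2A(u_0-u_1)$, because $u\ge c^*/2$. So this prefix has value at least
$$\pi^*-u_1-c^*/2-(u_0-u_1)=(1-\xi)\pi^*-c^*.$$

*Several layers.* For $h=0,\dots,q$ and each cluster $B'$, we compute a number $z_h(B')\ge0$. With it we compute a possibly empty plan at $B'$ of value at least $z_h(B')$. Start from $z_0=0$, and maintain two properties:

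1. $z_h(B')\le\pi(B')+\sum z_h(B'')$, where the sum is over the children $B''$ of $B'$.
2. For $h\ge1$, $z_h(B')\ge(1-\xi)^h\pi^*-c^*$ for every plan at $B'$ of depth at most $hD/q$, prize $\pi^*$ and cost $c^*$.

To pass from $h-1$ to $h$, define
$$\pi'(B')=\pi(B')+\sum z_{h-1}(B'')-z_{h-1}(B').$$
These prizes are nonnegative by property 1. For a subtree $S$ rooted at $B'$, let $\partial S$ be the set of children of its members that lie outside it. Telescoping gives
$$z_{h-1}(B')+\pi'(S)=\pi(S)+z_{h-1}(\partial S).\tag{4}$$

Run the one-layer routine at $B'$ with prizes $\pi'$, and attach the stored plans at the boundary of its output. If the output is empty, keep the stored plan at $B'$. Let $y$ be $z_{h-1}(B')$ plus the $\pi'$-value of the output. By (4), the combined plan has value at least $y$.

Consider a competitor in property 2. Its picks of depth at most $D/q$ form a plan on some subtree $S$. Its restrictions below the clusters of $\partial S$ have depth at most $(h-1)D/q$, and are empty if $h=1$. The one-layer claim, (4) and induction now give $y\ge(1-\xi)^h\pi^*-c^*$.

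Working upward from the leaves, set $z_h(B')=\min\{y,\ \pi(B')+\sum z_h(B'')\}$. This ensures property 1. It preserves property 2, since restricting a plan to a child does not increase its depth.

As $(1-\xi)^q\ge1/2$, the correct trial has $z_q(B)>0$. Its plan has density more than $1/A'$, so (ii) holds with $A_p=8A'$. Each cluster is reached through at most $q$ layers, joined by steps of length at most $2D$. Adding the bounds (i) for these layers gives (i) for $p$. The recursion has constant depth, so the running time is polynomial. $\square$

### 5.3 Covering the terminals

Take $p=\lceil2/\epsilon\rceil$ and $q=\lceil J^{1/p}\rceil$. The chains of Lemma 5.1 then have length at most $\beta D$, where $\beta=2pq+2$. Let $D$ range over the numbers $2^sD_0$, where $s\geq0$ and $D_0$ is the smallest positive length. Polynomially many values suffice. Let $W_D$ be the $\ell$-ball of radius $D$ around $r$.

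An *item* is a pair $(t,B)$ with $t\in B$, and it has weight $d_t\ell(t,r)$. The total weight is $(J+1)\Lambda$, where $\Lambda=\sum_td_t\ell(t,r)\le\mathrm{OPT}$.

An *offer* consists of a bound $D$, a set $R$ of terminals, and a plan with picks in $W_D$ that reaches each covered cluster within length $\beta D$. Its *charge* is the cost of the plan plus $D\sum_{t\in R}d_t$. It covers the items $(t,B)$ with $t\in R$ and $B$ covered.

Offers whose plans have depth at most $D$ cover all items at total charge $O(\mathrm{OPT})$. To see this, take the plan from the optimal tree, and classify each pick by the least $D$ that bounds its depth. Cut the predecessor links between different classes. Each remaining component is a plan of depth at most $D$ with picks in $W_D$. A terminal joins the offers met by its shortest chain. It meets at most one per class, and their bounds $D$ sum to at most $4L_t$.

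We can find an offer whose ratio of uncovered weight to charge is within $2A_p$ of the best such offer. Try every starting cluster, every $D$, and every relevant power of two $\theta$ as a guess for the best ratio. Let the *gain* of $t$ be the weight of its still uncovered items in the plan, minus $\theta Dd_t$, or zero if this is negative.

The gain is nondecreasing in the deepest covered cluster containing $t$. So the total gain equals the prize of the plan, for suitable nonnegative prizes. An offer of ratio at least $\theta$ has a plan of density at least $\theta$, and Lemma 5.1 then finds a plan of density at least $\theta/A_p$. Together with its terminals of positive gain, this plan is an offer of ratio at least $\theta/A_p$.

Select offers greedily until the uncovered weight is at most $\Lambda$. By the usual set cover analysis, their total charge is $O(A_p\log J)\cdot\mathrm{OPT}$. In every cluster, also pick the vertex closest to $r$ under $\ell$. These picks cost $O(\mathrm{OPT})$, since the plan from the optimal tree has a pick in every cluster.

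Join every level-0 pick to $r$. Join every other pick to its predecessor on a shortest chain from $r$, using all the picks made. The cost of these edges is at most the cost of the picks. Return a shortest-path tree of the resulting graph.

It remains to bound the lengths. Divide the levels of a terminal $t$ into intervals. Each is either served by a distinct selected offer containing $t$, or is a single level whose item is uncovered. An interval of the first kind contributes at most $(\beta+2)D$, including its share of the connecting steps, because its picks lie in $W_D$. One of the second kind contributes at most $2\ell(t,r)$. So the solution has value
$$O(\beta A_p\log J)\cdot\mathrm{OPT}=J^{1/p}(\log J)^{O(p)}\cdot\mathrm{OPT}=O(\log^\epsilon n)\cdot\mathrm{OPT}.$$
This proves Theorem 1.4.

## 6 Conclusions

Under ETH, the two triangle inequalities do not make Cost-Distance approximable within a constant, even with costs in the plane. With ultrametric costs, they do limit how far the hardness of [5] can be raised.

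Our bounds are not tight. For ultrametric costs, they leave a gap between $\Omega(\log\log n/\log\log\log n)$ and $O(\log^\epsilon n)$. We have not extended the algorithm to planar or general metric costs. We also do not know whether a constant ratio is attainable in quasi-polynomial time, which Theorem 1.1(b) leaves possible.

## References

[1] J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel J. Math.*, 56, 1986.

[2] S. Bubeck, C. Coester, and Y. Rabani. The randomized $k$-server conjecture is false! In *STOC*, 2023.

[3] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li. Approximation algorithms for directed Steiner problems. *J. Algorithms*, 33, 1999.

[4] C. Chekuri, S. Khanna, and J. Naor. A deterministic algorithm for the cost-distance problem. In *SODA*, 2001.

[5] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha. On the approximability of some network design problems. In *SODA*, 2005.

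[6] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.

[8] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: tight approximation and LP integrality gap. arXiv:2611.06894, 2026.

[9] M. Imase and B. M. Waxman. Dynamic Steiner tree problem. *SIAM J. Discrete Math.*, 4, 1991.

[10] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63, 2001.

[11] S. Khuller, B. Raghavachari, and N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 14, 1995.

[12] A. Meyerson, K. Munagala, and S. Plotkin. Cost-distance: two metric network design. In *FOCS*, 2000.

[13] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43, 1991.

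[14] C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoret. Comput. Sci.*, 84, 1991.

[15] M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.
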